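# Rate-Optimal Perturbation for Extreme Value Index Inference under Local Metric Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a positive extreme value index $\gamma$ can be inferred when every record is perturbed before it is released. Privacy is pure metric differential privacy on the logarithmic scale, with a budget that may be any nonincreasing function of the size of the record. For independent observations with a common Hall-type tail, and $\gamma$ in a known compact range, we give the minimax rate through an explicit effective number of exceedances. The lower bound covers all interactive local protocols. A one-round perturbation that uses no threshold attains it, and yields finite-sample confidence intervals when the constants of the tail class are known. For a constant budget $\varepsilon$, the nonprivate rate is attainable if and only if $\varepsilon\gamma>1$. A logarithmic factor is lost at $\varepsilon\gamma=1$, and a power of the sample size below it. Laplace noise is rate-optimal on the logarithmic scale, but not on the scale of a fixed Pareto distribution function. For every continuous monotone scale we also compute, up to absolute constants, the largest $\chi^2$ divergence that a private perturbation can retain between two distributions. This gives the order of the sample complexity of every simple test, and of the minimax risk of every continuous affine functional on a compact convex model.

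## 1 Introduction

The extreme value index (EVI) $\gamma$ governs the extrapolation of a heavy tail beyond the data. It is estimated from the largest incomes, claims or losses, which are also the records most easily traced to their owners.

Without privacy, the attainable accuracy is well understood. If the tail is Pareto up to an error with second-order index $\rho=-\beta<0$, the optimal rate is $n^{-\beta/(2\beta+1)}$ (Hall and Welsh, 1984). When $\beta$ is unknown, $n$ must be replaced by $n/\log\log n$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015).

Tang, Wang and Li (2025) brought data perturbation into this problem. Building on Bi and Shen (2023), they transform the exceedances by a generalized Pareto distribution function, add Laplace noise, and transform back. The synthetic exceedances are differentially private if the transformation is known or fitted to independent data. Their confidence interval, however, is built around the Hill estimator of the raw sample. Two questions therefore remain. How well can $\gamma$ be inferred from protected records alone, and which perturbation is best?

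Adding Laplace noise after a transformation gives *metric privacy*: two values are hard to distinguish to the extent that their transforms are close (Chatzikokolakis et al., 2013). The logarithmic transformation gives multiplicative noise, which has long been used for business data (Evans et al., 1998; Haney et al., 2017). For ordinary local differential privacy, Duchi et al. (2018) and Rohde and Steinberger (2020) developed a minimax theory based on total variation distance. Their bounds require a finite privacy loss between any two records, uniformly, and so do not apply to multiplicative noise. With a trusted curator, McMillan et al. (2022) estimated a tail rate optimally up to a logarithmic factor. We know of no minimax result for tail inference under metric privacy.

This paper answers both questions, up to constants, for Hall-type tails and for every policy that gives larger records at least as much relative protection as smaller ones. The answer has a sharp boundary. For a policy that does not change with $n$, privacy costs nothing in rate exactly when the limiting budget exceeds $1/\gamma$. In this sense heavier tails are easier to protect. The optimal perturbation comes from a general formula for the information in a metric-private record, which also settles simple testing and the estimation of affine functionals.

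Section 2 describes the procedure. Section 3 states the theoretical results. Section 4 treats threshold selection and the use of Laplace noise. All proofs are in the Supplementary Materials at the end. Constants are not optimized, and no simulations are reported.

## 2 Extreme Value Index Inference from Perturbed Records

Let $Y_1,\dots,Y_n\ge1$ be independent and identically distributed with EVI $\gamma>0$. Write $X_i=\log Y_i$ and $\alpha=1/\gamma$. We assume that $\alpha$ lies in a known range $[\alpha_1,\alpha_2]\subset(0,\infty)$, so that errors in $\alpha$ and in $\gamma$ have the same order.

**Definition 2.1** (Chatzikokolakis et al., 2013). Let $d$ be a distance on $[0,\infty)$, possibly zero or infinite between distinct points. A channel (Markov kernel) $Q$ is *$d$-private* if
$$Q(B\mid x)\le e^{d(x,x')}Q(B\mid x')$$
for every event $B$ and all $x,x'$ with $d(x,x')<\infty$.

A *protocol* has finitely many rounds. In each round one respondent, chosen according to the earlier messages, publishes a random message that depends on those messages and on his or her own record. Messages take values in standard Borel spaces, and a respondent may speak many times. The protocol is *$d$-private* if the channel from any one record to the whole transcript is $d$-private for all values of the other records. In a *one-round* protocol, all respondents apply the same channel independently.

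A *privacy profile* is a nonincreasing function $\varepsilon:[0,\infty)\to[0,\infty]$, which may depend on $n$. It defines
$$d(x,x')=\Big|\int_x^{x'}\varepsilon(v)\,dv\Big|,\qquad \delta(x)=\min\{1,\varepsilon(x)\}.$$
Three examples show the range of this definition.

- A constant profile protects $y$ against $y'$ at level $\varepsilon|\log(y/y')|$. It hides the precise size of a record, but protects very different sizes only weakly.
- Top-coding at $e^u$ has $\varepsilon=\infty$ below $u$ and $\varepsilon=0$ from $u$ on.
- The scheme of Tang et al. (2025), with a deterministic threshold $e^u$, reference EVI $1/\lambda$ and noise parameter $b$, has $\varepsilon=\infty$ below $u$ and $\varepsilon(x)=b\lambda e^{-\lambda(x-u)}$ from $u$ on.

Our perturbation publishes a noisy location and a sequence of signs. Put $L=\alpha_2+1$ and
$$s(x)=\int_0^x\min\{\varepsilon(v),L\}\,dv,\qquad \kappa(u)=\frac{e^{-(|u|-L)_+}}{2L+2},\qquad H(u)=\sin^2(\pi u)\,\mathbf 1\{0\le u\le1\}.$$
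For $j=0,1,\dots$, let $W_j=[s(j+1)-L,\ s(j)+L]$. Its length $|W_j|$ lies between $L$ and $2L$. The noise density $\kappa$ has a flat top, and the budget saved there is spent on the signs.

> **Algorithm 1: Perturbation and confidence interval for the EVI**
>
> *Each respondent, holding $X=\log Y$:*
>
> 1. Draws $e$ with density $\kappa$ and publishes $S=s(X)+e$.
> 2. Publishes conditionally independent signs $\sigma_j\in\{-1,1\}$, $j\ge0$, with
> $$E(\sigma_j\mid X,S)=\tfrac15\,\delta(j+1)\,H(X-j)\,\mathbf 1\{S\in W_j\}.$$
>
> *The analyst, for a threshold $e^j$ and a level $1-\tau$:*
>
> 3. Computes for each respondent the scores
> $$\psi_l=\frac{5(2L+2)}{\delta(l+1)\,|W_l|}\,\sigma_l\,\mathbf 1\{S\in W_l\},\qquad l=j,j+1.$$
> 4. With bars denoting averages over respondents, computes
> $$\hat\alpha_j=\log\frac{\bar\psi_j}{\bar\psi_{j+1}},\qquad \hat v_j=\sum_{l=j}^{j+1}\frac{\overline{\psi_l^2}}{n\,\bar\psi_l^{\,2}}.$$
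> 5. Returns $I_j=\{1/a:\ a>0,\ |a-\hat\alpha_j|\le z_{1-\tau/2}\,\hat v_j^{1/2}\}$, where $z_p$ is the standard normal quantile.

We truncate $\hat\alpha_j$ to $[\alpha_1,\alpha_2]$, and set it to $\alpha_1$ if either average is undefined or not positive. Only the first $O(\log n)$ signs are needed in the results below.

The procedure differs from that of Tang et al. (2025) in three ways. The analyst never sees a raw record. No fitted distribution enters the perturbation, so no independent sample is needed. Finally, the threshold is chosen after the release, at no further cost in privacy.

## 3 Theoretical Results

We first compute the information in one private record (Theorems 1 and 2). We then give the optimal rate for the EVI (Theorem 3 and Corollary 1) and show that the pivotal interval is consistent (Theorem 4). The results on the EVI use the following Hall-type condition, in the form studied by Carpentier and Kim (2015). It does not require a density.

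**Condition 1.** Fix $K\ge2$. The distribution $F$ of $Y$ belongs to $\mathcal F(\alpha,\beta)$, which means that for some $c_F\in[1/K,K]$,
$$|y^{\alpha}P(Y>y)-c_F|\le Ky^{-\alpha\beta}\qquad\text{for all }y\ge1.$$

We take $\beta\in[\beta_1,\beta_2]\subset(0,\infty)$ and $\tau\in(0,1/3)$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\alpha_1,\alpha_2,\beta_1,\beta_2,K,\tau$. In particular, they depend neither on $n$ nor on the profile.

### 3.1 Privacy and Information

**Proposition 1.** *For every privacy profile, steps 1 and 2 of Algorithm 1 define a $d$-private channel.*

In the rest of this subsection, $d(x,x')=|\varphi(x)-\varphi(x')|$ for an arbitrary continuous nondecreasing $\varphi:[0,\infty)\to\mathbb R$. For two laws $P,P'$ of $X$ and $z\in\mathbb R$, let
$$w(z)=\sup_g\big\{E_{P'}\,g(\varphi(X))-E_P\,g(\varphi(X))\big\},$$
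where $g$ ranges over the 1-Lipschitz functions that vanish outside $[z-1,z+1]$. Put
$$m(z)=E_P\,e^{-|\varphi(X)-z|},\qquad J(P'\|P)=\int_{\mathbb R}\frac{w(z)^2}{m(z)}\,dz .$$
We write $QP$ for the law of the output of $Q$ when the input has law $P$.

**Theorem 1.** *For all $\varphi$, $P$ and $P'$, every $d$-private channel satisfies*
$$\chi^2(QP'\|QP)\le60\,J(P'\|P),$$
*and some $d$-private channel satisfies $\chi^2(QP'\|QP)\ge J(P'\|P)/70$.*

**Remark.** The quantity $J$ behaves like a squared Wasserstein distance at scales below one, and like a $\chi^2$ divergence with a smoothed denominator at larger scales. Both bounds concern exactly the same $d$. This matters because, by Corollary 1 below, multiplying the budget by a constant can change the exponent of the rate.

**Theorem 2.**

*(i) Let $\bar P=(P+P')/2$ and $J_*=J(P'\|\bar P)$. Under every $d$-private protocol, the two error probabilities of any test of $P$ against $P'$ sum to at least $1-2\sqrt{30nJ_*}$. Under some one-round $d$-private protocol, there is a test for which they sum to at most $\exp(-nJ_*/140)$.*

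*(ii) Let $\mathcal P$ be a convex, weakly compact set of laws, and let $\Theta:\mathcal P\to\mathbb R$ be affine and weakly continuous. Put*
$$\omega_n=\sup\{|\Theta(P')-\Theta(P)|:\ P,P'\in\mathcal P,\ J(P'\|P)\le1/n\}.$$
*The minimax root mean squared error for $\Theta$ over all $d$-private protocols lies between two absolute multiples of $\omega_n$. One-round protocols suffice for the upper bound.*

Part (ii) is the counterpart, for metric privacy, of the theorems of Donoho and Liu (1991) and Rohde and Steinberger (2020). It does not cover the EVI, which is not an affine functional.

### 3.2 Optimal Confidence Intervals

We return to a privacy profile $\varepsilon$. Define
$$\Lambda_\alpha(x)=1+\alpha\int_0^x e^{\alpha u-d(x-u,x)}\,du,\qquad k_{n,\alpha}(x)=ne^{-\alpha x}\,\frac{\delta(x)^2}{\Lambda_\alpha(x)}. \tag{1}$$
We call $k_{n,\alpha}(x)$ the *effective number of exceedances* over $e^x$. About $ne^{-\alpha x}$ records exceed this level. Smaller records must sometimes imitate them, which dilutes them by the factor $\Lambda_\alpha(x)$. The factor $\delta(x)^2$ is the cost of telling nearby exceedances apart. Balancing the standard error against the bias leads to
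$$x_n(\alpha,\beta)=\sup\big(\{0\}\cup\{x\ge0:\ k_{n,\alpha}(x)\ge e^{2\alpha\beta x}\}\big),\qquad r_n(\alpha,\beta)=e^{-\alpha\beta x_n(\alpha,\beta)}. \tag{2}$$

The best threshold depends on the unknown $\alpha$, so we invert a family of tests. For given $\beta$ and a constant $M$, let
$$\mathcal C=\big\{a\in[\alpha_1,\alpha_2]:\ |\hat\alpha_j-a|\le Me^{-a\beta j}\text{ for all integers }0\le j<x_n(a,\beta)-2\big\}.$$
Let $I$ be the convex hull of $\{1/a:a\in\mathcal C\}$.

**Theorem 3.** *There are constants $M,C,c$ such that the following hold for every $n$, every privacy profile, and all $\alpha\in[\alpha_1,\alpha_2]$ and $\beta\in[\beta_1,\beta_2]$.*

*(i) For the release of Algorithm 1 and every $F\in\mathcal F(\alpha,\beta)$,*
$$P\{\gamma\in I\ \text{ and }\ |I|\le C\,r_n(\alpha,\beta)\}\ge1-\tau .$$

*(ii) There are $F_0\in\mathcal F(\alpha,\beta)$ and $F_1\in\mathcal F(\alpha',\beta)$ with*
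$$c\,r_n(\alpha,\beta)\le\alpha'-\alpha\le r_n(\alpha,\beta),\qquad r_n(\alpha',\beta)\asymp r_n(\alpha,\beta),$$
*whose transcripts are within $\tau$ in total variation under every $d$-private protocol.*

By (ii), no estimator of the index has error below $c\,r_n/2$ with probability above $(1+\tau)/2$ under both laws. Likewise, an interval with coverage $1-\tau$ under both laws contains both indices with probability at least $1-3\tau$ under $F_0$. Thus $r_n$ is the minimax rate, both for estimation and for the length of confidence intervals.

**Corollary 1.** *Fix $\alpha$, $\beta$ and a profile that does not depend on $n$. The nonprivate rate $n^{-\beta/(2\beta+1)}$ is attainable if and only if $\gamma\lim_{x\to\infty}\varepsilon(x)>1$. For a constant profile $\varepsilon\in(0,\infty)$,*
$$r_n(\alpha,\beta)\asymp\begin{cases}n^{-\beta/(2\beta+1)},&\varepsilon\gamma>1,\\[2pt] (n/\log n)^{-\beta/(2\beta+1)},&\varepsilon\gamma=1,\\[2pt] n^{-\beta/(2\beta+2-\varepsilon\gamma)},&\varepsilon\gamma<1,\end{cases}$$
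*with constants that also depend on $\varepsilon$ and $\alpha$.*

**Remark.** The same boundary limits synthetic records that are meant to have the original EVI. For a constant profile, comparison with $x=0$ gives
$$E_F(Y^{-\varepsilon})\,Q(B\mid0)\le QF(B)\le E_F(Y^{\varepsilon})\,Q(B\mid0).$$
If $\varepsilon\gamma<1$, the moment on the right is finite, so the output laws of any two such inputs have bounded likelihood ratios. Hence no private channel preserves two different values of $\gamma$ below $1/\varepsilon$. Corollary 1 shows that $\gamma$ can still be recovered there at a polynomial rate.

**Remark.** In the third example of Section 2, let $k=ne^{-\alpha u}\ge1$ and $b\le k^{-1/2}$, as the theory of Tang et al. (2025) requires. For $x\ge u$ we have $\Lambda_\alpha(x)\ge e^{\alpha(x-u)-b}$, so $k_{n,\alpha}(x)\le e\lambda^2$. At this noise level, which serves their purpose of simulating a pivot, the effective number of protected exceedances stays bounded.

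The interval $I$ is conservative. The interval of Algorithm 1 is asymptotically exact when the bias is negligible.

**Theorem 4.** *Let $F\in\mathcal F(\alpha,\beta)$ with $\alpha_1<\alpha<\alpha_2$. Let $j=j(n)$ be deterministic, and suppose that $k=k_{n,\alpha}(j+2)\to\infty$ and $\sqrt k\,e^{-\alpha\beta j}\to0$. Then*
$$(\hat\alpha_j-\alpha)/\hat v_j^{1/2}\xrightarrow{d}N(0,1),$$
*and $\hat v_j\asymp1/k$ with probability tending to one. In particular, $P(\gamma\in I_j)\to1-\tau$.*

## 4 Computational Issues

### 4.1 Threshold Selection

The release does not involve $\beta$, so the analyst can adapt to it afterwards, in the manner of Lepski (1990). Let $n\ge16$ and $N=n/\log\log n$, and let $C_1$ be the constant of Lemma 5 below. Call $(a,b)\in[\alpha_1,\alpha_2]\times[\beta_1,\beta_2]$ *acceptable* if
$$|\hat\alpha_j-a|\le2C_1\big\{e^{-abj}+k_{N,a}(j+2)^{-1/2}\big\}\qquad\text{for all }j\ge0 .$$
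The acceptable pairs form a compact set. Let $\hat\alpha$ be the smallest $a$ among the acceptable pairs with the largest $b$. If there is no acceptable pair, let $\hat\alpha=\alpha_1$.

**Theorem 5.**

*(i) For every profile, every $(\alpha,\beta)$ in the stated ranges and every $F\in\mathcal F(\alpha,\beta)$,*
$$P\{|\hat\alpha-\alpha|>C\,r_N(\alpha,\beta)\}\le C(\log n)^{-3}.$$

*(ii) Let the profile be a constant $\varepsilon\in(0,\infty)$, and let $\alpha_1\le\alpha<\alpha_2$ and $\beta_1<\beta_2$. There is $c>0$, depending also on $\varepsilon$ and $\alpha$, such that the following holds for all large $n$. For every $d$-private protocol and every estimator $\tilde\alpha$, there are $\beta\in[\beta_1,\beta_2]$, $\alpha'\in[\alpha,\alpha+r_N(\alpha,\beta)]$ and $F\in\mathcal F(\alpha',\beta)$ with*
$$P_F\{|\tilde\alpha-\alpha'|>c\,r_N(\alpha',\beta)\}\ge1-\tau .$$

For a constant profile, adaptation therefore costs the same factor $\log\log n$ in sample size as it does without privacy.

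### 4.2 Laplace Perturbation

Plain Laplace noise is simpler than Algorithm 1. Whether it is as good depends on the scale on which it is added. Let $e$ have density $\ell(u)=\exp(-|u|)/2$.

**Theorem 6.**

*(i) For a constant profile $\varepsilon\in(0,\infty)$, release $Z=\log Y+e/\varepsilon$ and use the scores*
$$\psi_j=H(Z-j)-\varepsilon^{-2}H''(Z-j).$$
*This release is $d$-private, and Theorems 3(i), 4 and 5(i) hold for it, with constants that also depend on $\varepsilon$.*

*(ii) Fix $b,\lambda>0$, and let $G(y)=1-y^{-\lambda}$ and $\varepsilon(x)=b\lambda e^{-\lambda x}$. The release $Z=bG(Y)+e$ is $d$-private. The optimal rate for this profile is*
$$r_n\asymp n^{-\beta/(2\beta+2+2\lambda\gamma)}.$$
*However, for large $n$ there are $F_0\in\mathcal F(\alpha,\beta)$ and $F_2\in\mathcal F(\alpha',\beta)$ with*
$$\alpha'-\alpha\asymp n^{-\beta/(2\beta+2+3\lambda\gamma)}$$
*for which the laws of $(Z_1,\dots,Z_n)$ are within $\tau$ in total variation. The constants here also depend on $b$ and $\lambda$.*

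The score in (i) is the classical deconvolution formula for Laplace errors (Stefanski and Carroll, 1990). Part (ii) concerns a reference distribution $G$ that does not change with $n$. On that scale, Algorithm 1 improves on Laplace noise by a power of $n$ under the same privacy guarantee.

## Supplementary Materials

We use two standard facts throughout. The Kullback–Leibler divergence satisfies $\mathrm{KL}\le\chi^2$. Also, $\chi^2$ is the supremum of its values over finite partitions. Merging outputs preserves privacy, so upper bounds on $\chi^2(QP'\|QP)$ need only be proved for channels with finitely many outputs.

### S.1 Proofs of Theorems 1 and 2

Write $\Pi_P$ for the law of the transcript when all records have law $P$. The first lemma is a known way of handling interaction; see Duchi and Rogers (2019) and Joseph et al. (2019) for arguments of this kind.

**Lemma 1.** *For every $d$-private protocol,*
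$$\mathrm{KL}(\Pi_{P'}\|\Pi_P)\le n\sup_Q\chi^2(QP'\|QP),$$
*where the supremum is over $d$-private channels.*

*Proof.* Let $\Pi^i$ be the law of the transcript when $X_i\sim P$ and the other records have law $P'$. By induction over the rounds, the records remain independent given the earlier messages. Moreover, the conditional law of one record does not depend on the laws assigned to the others.

A message of respondent $i$ therefore has the same conditional law under $\Pi^i$ as under $\Pi_P$. Any other message has the same conditional law under $\Pi^i$ as under $\Pi_{P'}$. Grouping the terms of the chain rule by speaker gives
$$\mathrm{KL}(\Pi_{P'}\|\Pi_P)=\sum_{i=1}^n\mathrm{KL}(\Pi_{P'}\|\Pi^i).$$
Let $Q_i$ be the channel from $X_i$ to the transcript, with the other records drawn from $P'$. It is a mixture of $d$-private channels, hence $d$-private. The $i$th term equals $\mathrm{KL}(Q_iP'\|Q_iP)$. ∎

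**Proof of Theorem 1.** In this proof $P,P'$ denote the laws of $\varphi(X)$, and $\Delta=P'-P$.

*Upper bound.* Consider a channel with finitely many outputs $o$, and discard those that never occur. The probability $p_o$ of $o$ depends only on $t=\varphi(x)$, and $\log p_o$ is 1-Lipschitz on the range of $\varphi$, which is an interval. Extend $p_o$ to the closure of this interval by continuity, and beyond it by constants. Then $\log p_o$ is 1-Lipschitz and $\sum_op_o=1$ on all of $\mathbb R$.

The function $t\mapsto(1-|t-z|)_+\,p_o(t)$ vanishes outside $[z-1,z+1]$. Its Lipschitz constant is at most $p_o(z)\max_{0\le u\le1}(2-u)e^u=e\,p_o(z)$. Since $\int(1-|t-z|)_+\,dz=1$,
$$\Big|\int p_o\,d\Delta\Big|\le e\int p_o(z)w(z)\,dz=e\int R_o\,dP,$$
where $U=w/m$ and $R_o(t)=\int e^{-|z-t|}U(z)p_o(z)\,dz$. By the Cauchy–Schwarz inequality,
$$\chi^2(QP'\|QP)\le e^2\sum_o\frac{(\int R_o\,dP)^2}{\int p_o\,dP}\le e^2\int\sum_o\frac{R_o(t)^2}{p_o(t)}\,dP(t).$$
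Privacy and $\sum_op_o=1$ give
$$\sum_o\frac{p_o(z)p_o(z')}{p_o(t)}\le e^{\min(|z-t|,\,|z'-t|)}.$$
With $f_t(z)=U(z)e^{-|z-t|/2}$, it follows that
$$\sum_o\frac{R_o(t)^2}{p_o(t)}\le\iint f_t(z)f_t(z')\exp\Big\{-\tfrac12\big||z-t|-|z'-t|\big|\Big\}\,dz\,dz'\le8\int f_t^2 .$$
The last step uses $2f_t(z)f_t(z')\le f_t(z)^2+f_t(z')^2$ and the fact that the exponential kernel has integral at most 8 in either variable. Finally,
$$\iint f_t(z)^2\,dz\,dP(t)=\int U^2m=J(P'\|P),$$
and $8e^2<60$.

*Lower bound.* For each $z$ choose an admissible function $g_z$ with $\int g_z\,d\Delta\ge0.99\,w(z)$. The choice can be made measurably by translating a countable dense family of admissible functions. Note that $|g_z|\le1$. Let $\kappa_0(u)=e^{-(|u|-1)_+}/4$, and release $(z,\sigma)\in\mathbb R\times\{-1,1\}$ with density
$$p(z,\sigma\mid t)=\tfrac12\,\kappa_0(z-t)\{1+\sigma g_z(t)/2\}.$$
For $|t-z|\le1$ only the last factor varies with $t$, and for $|t-z|\ge1$ only $\kappa_0$ does. In both cases $|\partial_t\log p|\le1$ almost everywhere, so the channel is private.

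The difference of the output densities is $A_z+\sigma B_z$, where $A_z$ does not depend on $\sigma$ and $B_z=\int g_z\,d\Delta/16$. The output density under $P$ is at most $(3e/16)\,m(z)$. Since $\sum_\sigma(A_z+\sigma B_z)^2\ge2B_z^2$,
$$\chi^2(QP'\|QP)\ge\frac{0.99^2}{24e}\,J(P'\|P)\ge\frac{J(P'\|P)}{70}.\qquad∎$$

**Proof of Theorem 2.** (i) We have $J(P\|\bar P)=J(P'\|\bar P)=J_*$. By Lemma 1, Theorem 1 and Pinsker's inequality, both $\Pi_P$ and $\Pi_{P'}$ are within $\sqrt{30nJ_*}$ of $\Pi_{\bar P}$ in total variation. This proves the first claim.

For the second, take the channel of Theorem 1 for the pair $(P',\bar P)$, and let $p,p'$ be the densities of $QP,QP'$. Then
$$\frac{J_*}{70}\le\frac12\int\frac{(p'-p)^2}{p+p'}\le\int(\sqrt{p'}-\sqrt p)^2 .$$
The errors of the likelihood ratio test sum to at most $(\int\sqrt{pp'})^n\le(1-J_*/140)^n$.

(ii) For $P_t=P+t(P'-P)$ with $0\le t\le1$, we have $J(P_t\|P)=t^2J(P'\|P)$. Apply this with $t=1/11$ to a pair that nearly attains $\omega_n$. By Lemma 1, Theorem 1 and Pinsker's inequality, $\Pi_{P_t}$ and $\Pi_P$ are within $1/2$ in total variation. The values of $\Theta$ differ by nearly $\omega_n/11$, so the two-point argument gives the lower bound. The same scaling shows that, whenever $J(P'\|P)$ is finite,
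$$|\Theta(P')-\Theta(P)|\le\omega_n\max\{1,\sqrt{nJ(P'\|P)}\}. \tag{S1}$$

For the upper bound we adapt the duality argument of Polyanskiy and Wu (2019), optimizing over the channel as well as the score. Let $\mathcal A$ be the set of pairs
$$g(x)=\int\psi\,dQ(\cdot\mid x),\qquad V(x)=\int\psi^2\,dQ(\cdot\mid x),$$
with $Q$ private and $\psi$ bounded. These functions are bounded and continuous. The set $\mathcal A$ is convex, since a respondent may choose one of two channels at random and publish the choice. For any positive $\omega\ge\omega_n$, put
$$\Gamma=\Theta(P')-\Theta(P)-(E_{P'}g-E_Pg)+\frac{E_PV}{n\omega}.$$
This is affine in $(g,V)\in\mathcal A$, and affine and continuous in $(P,P')$ on the compact convex set $\mathcal P^2$. Under these conditions the minimax theorem of Fan (1953) gives $\inf_{\mathcal A}\sup_{\mathcal P^2}\Gamma=\sup_{\mathcal P^2}\inf_{\mathcal A}\Gamma$.

For fixed $P,P',Q$, the infimum over $\psi$ of the terms involving $g$ and $V$ is $-n\omega\chi^2(QP'\|QP)/4$. By Theorem 1 and (S1), the common value is therefore at most
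$$\omega\sup_{v\ge0}\{\max(1,v)-v^2/280\}=70\,\omega .$$
So one pair $(Q,\psi)$ has $\Gamma\le71\omega$ for all $P,P'$. Taking $P'=P$ gives $E_PV/n\le71\omega^2$. Dropping the term in $V$ shows that the bias $E_Pg-\Theta(P)$ varies by at most $71\omega$ over $\mathcal P$. The average of the $n$ scores, minus a constant, thus has root mean squared error at most $37\omega$. ∎

### S.2 The Lower Bound for the EVI

Let $X_\alpha$ be exponential with rate $\alpha$, and put
$$q_\alpha(x)=e^{-\alpha x}\Lambda_\alpha(x)=e^{-\alpha x}+\int_0^x\alpha e^{-\alpha v-d(v,x)}\,dv=E\,e^{-d(\min(X_\alpha,x),\,x)} .$$
The last expression shows that $q_\alpha$ is nonincreasing. Since $\varepsilon$ is nonincreasing, (1) shows that $\Lambda_\alpha$ is nondecreasing. Hence $k_{n,\alpha}$ is nonincreasing, and $\Phi_\alpha(x)=k_{n,\alpha}(x)e^{-2\alpha\beta x}$ satisfies
$$\Phi_\alpha(x+u)\le e^{-\alpha u}\Phi_\alpha(x),\qquad u\ge0. \tag{S2}$$
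In particular, $\Phi_\alpha\ge1$ to the left of $x_n(\alpha,\beta)$ and $\Phi_\alpha<1$ to its right. We omit $\beta$ from the notation when it is fixed.

**Lemma 2.** *Let $a,\alpha\in[\alpha_1,\alpha_2+1]$ and $x=\min\{x_n(a),x_n(\alpha)\}$. Suppose that $|a-\alpha|\le B(e^{-a\beta x}+e^{-\alpha\beta x})$. Then $r_n(a)\asymp r_n(\alpha)$ and $|a-\alpha|\le Cr_n(\alpha)$, with constants that also depend on $B$.*

*Proof.* The hypothesis gives $|a-\alpha|(x+1)\le C$. Hence $e^{-av}\asymp e^{-\alpha v}$ on $[0,x+1]$, and so $\Phi_a(x+1)\asymp\Phi_\alpha(x+1)$. One of these two numbers is below 1, so both are at most $C$. By (S2), $x_n(a)$ and $x_n(\alpha)$ both lie in $[x,x+C]$. Therefore $r_n(a)$, $r_n(\alpha)$, $e^{-a\beta x}$ and $e^{-\alpha\beta x}$ all have the same order. ∎

From now on $\bar F(x)=P(X>x)$. For $x_*\ge0$ and a small $\theta>0$, define
$$h=\theta e^{-\alpha\beta x_*},\qquad \bar F_0(x)=e^{-\alpha x},\qquad \bar F_1(x)=e^{-\alpha x-h(x-x_*)_+}.$$
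Clearly $F_0\in\mathcal F(\alpha,\beta)$.

**Lemma 3.** *If $\theta\le c$, then $F_1\in\mathcal F(\alpha+h,\beta)$. Every $d$-private protocol satisfies*
$$\mathrm{KL}(\Pi_{F_1}\|\Pi_{F_0})\le Ch^2k_{n,\alpha}(x_*).$$

*Proof.* Take $c_{F_1}=e^{hx_*}$, and note that $hx_*\le C\theta$. For all $x\ge0$,
$$|e^{(\alpha+h)x}\bar F_1(x)-e^{hx_*}|\le e^{hx_*}h(x_*-x)_+\le C\theta\,e^{-(\alpha+h)\beta x}, \tag{S3}$$
because $ue^{-\alpha\beta u}$ is bounded for $u\ge0$. This proves membership. By Lemma 1, it remains to show that $\chi^2(QF_1\|QF_0)\le Ch^2k_{1,\alpha}(x_*)$ for every private $Q$.

Suppose first that $\varepsilon(x_*)>L$. Then $\delta(x_*)=1$ and $\Lambda_\alpha(x_*)\le1+\alpha/(L-\alpha)\le L$. The claim follows by data processing, since
$$\chi^2(F_1\|F_0)=\frac{e^{-\alpha x_*}h^2}{\alpha(\alpha+2h)} .$$

Now suppose that $\varepsilon(x_*)\le L$. For $x\ge x_*$ we have $\varepsilon(x)\le L\delta(x_*)$ and
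$$m_0(x):=E\,e^{-d(X_\alpha,x)}\ge\int_0^x\alpha e^{-\alpha v-d(v,x)}\,dv+\frac{\alpha e^{-\alpha x}}{\alpha+L}\ge c\,e^{-\alpha x}\Lambda_\alpha(x_*).$$
Let $Q$ have finitely many outputs, with probabilities $p_o(x)$. On $[x_*,\infty)$ these are Lipschitz and satisfy $|p_o'|\le\varepsilon p_o$ almost everywhere. Privacy also gives $QF_0(o)\ge p_o(x)m_0(x)$, so that
$$\sum_o\frac{p_o(x)^2}{QF_0(o)}\le\frac1{m_0(x)} .$$
The function $D=\bar F_1-\bar F_0$ satisfies $|D(x)|\le h(x-x_*)_+e^{-\alpha x}$. Integration by parts gives $QF_1(o)-QF_0(o)=\int_{x_*}^\infty p_o'D$. By Minkowski's inequality,
$$\chi^2(QF_1\|QF_0)^{1/2}\le\int_{x_*}^\infty\frac{\varepsilon(x)|D(x)|}{m_0(x)^{1/2}}\,dx\le\frac{Ch\,\delta(x_*)\,e^{-\alpha x_*/2}}{\Lambda_\alpha(x_*)^{1/2}}.\qquad∎$$

**Proof of Theorem 3(ii).** Take $x_*=x_n(\alpha)+1$ and $\alpha'=\alpha+h$. Then $h=\theta e^{-\alpha\beta}r_n(\alpha)$, and the divergence in Lemma 3 is at most $C\theta^2\Phi_\alpha(x_*)\le C\theta^2$. Choose $\theta$ small and apply Pinsker's inequality. Lemma 2 gives $r_n(\alpha')\asymp r_n(\alpha)$. ∎

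### S.3 Properties of the Perturbation

**Proof of Proposition 1.** Take Lebesgue measure for $S$ and fair coins for the signs as the reference measure. Given $X=x\in[j,j+1]$, the output has density
$$\kappa(S-s(x))\Big[1+\tfrac15\sigma_j\,\delta(j+1)H(x-j)\mathbf 1\{S\in W_j\}\Big].$$
This is continuous in $x$, because $H(0)=H(1)=0$.

If $S\notin W_j$, the bracket equals 1, and the logarithmic derivative in $x$ is at most $s'(x)\le\varepsilon(x)$ in absolute value. If $S\in W_j$, then $|S-s(x)|\le L$ throughout $[j,j+1]$, so the first factor is constant. Since $|H'|\le\pi$, the logarithmic derivative is then at most $(\pi/4)\delta(j+1)\le\varepsilon(x)$ in absolute value. Integrating from $x$ to $x'$ completes the proof. ∎

Let $\mu_j=E\,H(X-j)$.

**Lemma 4.** *There is a constant $j_0$ such that, for $F\in\mathcal F(\alpha,\beta)$ and $j\ge j_0$,*
$$\mu_j\asymp e^{-\alpha j},\qquad|\log(\mu_j/\mu_{j+1})-\alpha|\le Ce^{-\alpha\beta j}.$$
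*Whenever the scores are defined, $E\psi_j=\mu_j$, $E\psi_j\psi_{j+1}=0$, and*
$$\frac{E\psi_j^2}{n\mu_j^2}\asymp\frac1{k_{n,\alpha}(j+1)},\qquad\frac{\|\psi_j\|_\infty}{n\mu_j}\le\frac C{k_{n,\alpha}(j+1)}. \tag{S4}$$

*Proof.* By Condition 1,
$$\mu_j=\int_0^1H'(u)\bar F(j+u)\,du=c_F\,e^{-\alpha j}\,\alpha\int_0^1H(u)e^{-\alpha u}\,du+O(e^{-\alpha(1+\beta)j}).$$
This gives the first two claims.

For $X\in[j,j+1]$, the conditional density of $S$ equals $1/(2L+2)$ on $W_j$. Hence $E(\psi_j\mid X)=H(X-j)$. The signs are conditionally independent and $H(X-j)H(X-j-1)=0$, so $E\psi_j\psi_{j+1}=0$.

For the second moment, put $g(v)=e^{-|s(v)-s(j)|}$. Then
$$\delta(j+1)^2E\psi_j^2\asymp P(S\in W_j)\asymp E\,g(X).$$
Condition 1 and monotonicity give $\bar F(x)\asymp e^{-\alpha x}$ on $[0,\infty)$. So for a large constant $R$, the $i$th of the blocks $[0,R],(R,2R],\dots$ has probability of order $e^{-\alpha iR}$. Since $\log g$ is $L$-Lipschitz,
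$$E\,g(X)\asymp\int_0^\infty e^{-\alpha v}g(v)\,dv\asymp e^{-\alpha j}+\int_0^je^{-\alpha v-\{s(j)-s(v)\}}\,dv. \tag{S5}$$

The right side is at least $c\,q_\alpha(j)$, because $s(j)-s(v)\le d(v,j)$. For the reverse bound, let $u=\min(j,\inf\{x:\varepsilon(x)\le L\})$. On $(u,j)$ we have $s(j)-s(v)=d(v,j)$. On $(0,u)$ we have $s(j)-s(v)=d(u,j)+L(u-v)$. Since $L-\alpha\ge1$, the integral over $(0,u)$ is at most
$$e^{-\alpha u-d(u,j)}=P(X_\alpha\ge u)\,e^{-d(u,j)}\le q_\alpha(j).$$
Thus $E\psi_j^2\asymp q_\alpha(j)/\delta(j+1)^2$. Together with $\Lambda_\alpha(j)\le\Lambda_\alpha(j+1)\le e^{\alpha}\Lambda_\alpha(j)$, this gives the first part of (S4). The second part follows from $\|\psi_j\|_\infty\le C/\delta(j+1)$ and $k_{n,\alpha}(j+1)\le ne^{-\alpha j}\delta(j+1)$. ∎

**Lemma 5.** *There is a constant $C_1\ge\alpha_2$ such that, for all $F\in\mathcal F(\alpha,\beta)$, $j\ge0$ and $t\ge1$,*
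$$P\Big[|\hat\alpha_j-\alpha|>C_1\big\{e^{-\alpha\beta j}+\sqrt{t/k_{n,\alpha}(j+2)}\big\}\Big]\le4e^{-t}.$$

*Proof.* Write $k=k_{n,\alpha}(j+2)$. If $j<j_0$, or if $t/k$ exceeds a small constant, the claim holds for large $C_1$ because $\hat\alpha_j$ is truncated. This includes the case $k=0$.

Otherwise, Bernstein's inequality and (S4) show that, with probability at least $1-4e^{-t}$,
$$|\bar\psi_l/\mu_l-1|\le C\sqrt{t/k}\le1/2\qquad\text{for }l=j,j+1.$$
Take logarithms and use the bias bound of Lemma 4. Truncation does not increase the error. ∎

### S.4 Proofs of the Remaining Results

**Proof of Theorem 3(i).** For an integer $0\le j<x_n(\alpha)-2$, put $i=\lceil x_n(\alpha)-j-2\rceil\ge1$. By (S2),
$$k_{n,\alpha}(j+2)\ge e^{2\alpha\beta j}e^{\alpha(i-1)}.$$
Apply Lemma 5 with $t=i+\log(4/\tau)$. Then $\sqrt{t/k_{n,\alpha}(j+2)}\le Ce^{-\alpha\beta j}$. Different $j$ give different $i$, so the failure probabilities sum to at most $\tau$. Hence, for a large constant $M$, we have $\alpha\in\mathcal C$ with probability at least $1-\tau$.

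On this event, take any $a\in\mathcal C$ and let $x=\min\{x_n(a),x_n(\alpha)\}$. If $x>2$, the integer $j=\lceil x\rceil-3$ is tested for both $a$ and $\alpha$, so
$$|a-\alpha|\le M(e^{-a\beta j}+e^{-\alpha\beta j})\le C(e^{-a\beta x}+e^{-\alpha\beta x}).$$
If $x\le2$, the final bound holds because $|a-\alpha|\le\alpha_2$. Lemma 2 now gives $|a-\alpha|\le Cr_n(\alpha)$, and hence $|I|\le Cr_n(\alpha)$. ∎

**Proof of Corollary 1.** Let $\varepsilon_\infty$ be the limit of the profile. If $\varepsilon_\infty>\alpha$, then $\Lambda_\alpha$ is bounded and $\delta$ is bounded away from zero, so (2) gives the nonprivate rate.

If $\varepsilon_\infty\le\alpha$, monotone convergence gives
$$\Lambda_\alpha(x)\uparrow1+\alpha\int_0^\infty e^{(\alpha-\varepsilon_\infty)u}\,du=\infty .$$
Then $\log n/\{\alpha(2\beta+1)\}-x_n\to\infty$, so $r_n\,n^{\beta/(2\beta+1)}\to\infty$.

For a constant profile, $\Lambda_\alpha(x)$ has order $1$, $1+x$ or $e^{(\alpha-\varepsilon)x}$ according as $\varepsilon>\alpha$, $\varepsilon=\alpha$ or $\varepsilon<\alpha$. Substitution in (2) gives the three rates, uniformly in $\beta\in[\beta_1,\beta_2]$. ∎

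**Proof of Theorem 4.** The hypotheses imply $j\to\infty$. Let $\xi=\psi_j/\mu_j-\psi_{j+1}/\mu_{j+1}$. By Lemma 4, $E\xi=0$ and
$$v:=\operatorname{Var}\bar\xi=\sum_{l=j}^{j+1}\frac{E\psi_l^2}{n\mu_l^2}\asymp\frac1k,\qquad\frac{\|\xi\|_\infty}n\le\frac Ck=o(\sqrt v).$$
Lindeberg's theorem gives $\bar\xi/\sqrt v\to N(0,1)$ in distribution. Since $\bar\psi_l/\mu_l-1=O_P(k^{-1/2})$ and $\alpha$ is an interior point,
$$\hat\alpha_j-\alpha=\bar\xi+O_P(1/k)+O(e^{-\alpha\beta j})=\bar\xi+o_P(\sqrt v).$$
By (S4), the variance of $\overline{\psi_l^2}/(n\mu_l^2)$ is $O(k^{-3})=o(v^2)$. Hence $\hat v_j/v\to1$ in probability. ∎

**Proof of Theorem 5.** (i) Apply Lemma 5 with $t=4\log\log n$. The inequality that defines acceptability holds automatically when $k_{N,\alpha}(j+2)\le1$, so only $O(\log n)$ values of $j$ matter. Therefore $(\alpha,\beta)$ is acceptable with probability at least $1-C(\log n)^{-3}$.

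On this event the selected pair has $b\ge\beta$, so $(\hat\alpha,\beta)$ is acceptable too. Let $x=\min\{x_N(\hat\alpha,\beta),x_N(\alpha,\beta)\}$. If $x>2$, take $j=\lceil x\rceil-3$. Then $k_{N,a}(j+2)^{-1/2}\le e^{-a\beta j}$ for both $a=\hat\alpha$ and $a=\alpha$. Hence
$$|\hat\alpha-\alpha|\le C(e^{-\hat\alpha\beta x}+e^{-\alpha\beta x}).$$
This bound also holds if $x\le2$. Apply Lemma 2 with $N$ in place of $n$.

(ii) Take an increasing grid $b_1,\dots,b_p$ in $[\beta_1,\beta_2]$ with spacing $C/\log n$, so that $p\asymp\log n$. Let $F^{(i)}\in\mathcal F(\alpha+h_i,b_i)$ be the alternative of Lemma 3 with $x_*=x_N(\alpha,b_i)+1$. Then $h_i=\theta e^{-\alpha b_i}r_N(\alpha,b_i)$ and
$$\mathrm{KL}(\Pi_{F^{(i)}}\|\Pi_{F_0})\le C\theta^2n/N=C\theta^2\log\log n .$$
By Corollary 1, $h_{i+1}\le h_i/2$ if the spacing constant is large enough. The events $E_i=\{|\tilde\alpha-\alpha-h_i|\le h_i/4\}$ are then disjoint, so $\Pi_{F_0}(E_i)\le1/p$ for some $i$. Data processing for the indicator of this event gives
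$$\Pi_{F^{(i)}}(E_i)\le\frac{C\theta^2\log\log n+\log2}{\log p}\le\tau$$
for small $\theta$ and large $n$. Finally, $h_i\asymp r_N(\alpha+h_i,b_i)$ by Lemma 2. ∎

**Proof of Theorem 6.** Both releases are private because $\log\ell$ is 1-Lipschitz.

(i) The proofs of Theorems 3(i), 4 and 5(i) use the release only through Lemma 4, so it suffices to verify that lemma. The noise has characteristic function $(1+t^2/\varepsilon^2)^{-1}$, and $H'$ is Lipschitz. Hence $E(\psi_j\mid X)=H(X-j)$. The scores are bounded, and $\psi_j\psi_{j+1}=0$ almost surely.

On $[j,j+1]$ the density of $Z$ has order $E\,e^{-\varepsilon|X-j|}$. The argument for (S5), with $s(v)=\varepsilon v$, shows that this has order $q_\alpha(j)$. Thus $E\psi_j^2\asymp q_\alpha(j)$, and (S4) follows.

(ii) Here $e^{-b}\le q_\alpha\le1$ and $\delta(x)\asymp e^{-\lambda x}$. So $k_{n,\alpha}(x)\asymp ne^{-2(\alpha+\lambda)x}$, which gives $r_n$.

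For the second claim, take $x_*\ge1$, let $h,F_0,F_1$ be as in Lemma 3, and set
$$\bar F_2(x)=\bar F_1(x)+Ah\,e^{-\alpha x_*}H(x-x_*+1),\qquad D=\bar F_2-\bar F_0 .$$
Choose $A$ so that $\int D\varepsilon=0$. Since $0\le\bar F_0-\bar F_1\le h(x-x_*)_+e^{-\alpha x}$, we have $0\le A\le C$. For small $\theta$ the function $\bar F_2$ is decreasing, and it satisfies (S3) with a larger $C$. Thus $F_2\in\mathcal F(\alpha+h,\beta)$.

Let $\varphi(x)=b(1-e^{-\lambda x})$ and $\eta=be^{-\lambda(x_*-1)}$. Then $\varphi$ maps the support of $D$ into $[b-\eta,b]$, and
$$B:=\int|D|\,\varepsilon\le Ch\,e^{-\alpha x_*}\eta .$$
The densities of $Z$ under $F_2$ and $F_0$ differ by
$$f(z)=-\int\ell'(z-\varphi(x))\,D(x)\,\varepsilon(x)\,dx .$$
For $z\in[b-\eta,b]$ we have $|f(z)|\le B/2$. For other $z$, the identity $\int D\varepsilon=0$ lets us subtract $\ell'(z-b)$ inside the integral, which gives $|f(z)|\le C\eta Be^{-|z|}$. The density of $Z$ under $F_0$ is at least $e^{-|z|-b}/2$. Therefore
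$$\chi^2(QF_2\|QF_0)\le CB^2\eta\le C\theta^2e^{-(2\alpha\beta+2\alpha+3\lambda)x_*}.$$
Take $x_*=\log n/(2\alpha\beta+2\alpha+3\lambda)$. Then $h=\theta n^{-\beta/(2\beta+2+3\lambda\gamma)}$, and the divergence between the laws of the $n$ releases is at most $C\theta^2$. Choose $\theta$ small and apply Pinsker's inequality. ∎
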